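# A short proof of linear tracking for ADMM consensus on the average and, under a separation condition, on the maximum and median

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Deplano, Bastianello, Franceschelli and Johansson state that a distributed ADMM tracks the average, maximum and median of signals with increments at most $\sigma$, with an error converging linearly to $O(\sigma)$. This note gives a short, self-contained argument that proves their statement in full for the average. The same argument covers the maximum and a unique median when each signal either equals the target or stays a fixed multiple of $\sigma$ away from it (for the median, $\sigma$ must also be small). Constant signals always meet this condition. The unrestricted statement is false for the maximum and the median, as shown by examples with unbounded error. Without separation, an eventual $O(\sqrt\sigma)$ bound is proved for small $\sigma$, for a unique median and for the maximum of signals with bounded spread. This order is attained on three nodes.

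## I. INTRODUCTION

In *dynamic consensus*, each agent of a network observes a time-varying signal, and all agents must follow a function of these signals by communicating only with their neighbors. Deplano *et al.* [1] treat the average, maximum and median with one protocol, a distributed version [4] of the alternating direction method of multipliers (ADMM). Their Theorem 1 asserts that, on a connected graph with edge set $\mathcal E$ and for signal increments at most $\sigma$, the tracking error converges R-linearly to $[0,\varepsilon]$ with $\varepsilon\propto\sigma\sqrt{|\mathcal E|}$.

**Main contribution.** That theorem cannot be proved as stated, because it fails for two of its three objectives. This note establishes the following.

- Its conclusion holds for the average with no further assumption. It holds for the maximum and a unique median under a separation condition, which for the median also limits $\sigma$ and which is automatic for constant signals (Theorem 1, Corollary 1).
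- Without that condition the error can be unbounded. If the median is not unique, the conclusion fails even for constant signals (Proposition 2).
- For small $\sigma$, an eventual bound of order $\sqrt\sigma$ holds without separation, for a unique median and for the maximum of signals with bounded spread (Theorem 2).

The proof in [1] imports three results: averagedness of the Peaceman–Rachford iteration on the dual problem, metric subregularity of piecewise affine maps [5], and a primal error estimate [4]. The proof of Theorem 1 uses none of them. It expands one square and keeps a monotonicity term that the averagedness inequality discards. With that term available, the required error bound follows from scalar inequalities and from routing a flow along paths.

**Related literature.**

(Moving signals) - Tracking by ADMM with smooth, strongly convex costs is studied in [6], [7]. The operator-theoretic results in the sequels [2], [3] of [1] assume a global error bound or contraction, together with bounded motion of the fixed points. Here the corresponding estimates are derived from conditions on the signals. The plan of following the distance to a moving set of fixed points is taken from [1].

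(Constant signals) - Linear convergence of ADMM for static piecewise linear-quadratic problems is known [10]–[12], so only the proof of Corollary 1 is new. The shortest earlier route I know rests on the polyhedral error bounds of Hoffman [8] and Robinson [9].

(Techniques) - Identity (7) is a form of the classical estimate for Douglas–Rachford splitting [14]. Lemma 1 is a special case of Hoffman's bound, proved by hand. Correcting first the subgradient and then the multiplier also appears in [13, Lemma 7]. Combining a residual with a gap-like term is close in spirit to Fercoq's smoothed gap [15], and the margin below resembles the near-degeneracy parameter of Lu and Yang [16].

**Structure of the paper.** Sections II and III fix the setting. Section IV contains the short proof. Section V, on which that proof does not depend, treats signals that are not separated.

## II. NOTATION AND PRELIMINARIES

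The norm $\|\cdot\|$ is Euclidean and $\mathbf 1$ is a vector of ones. A *constant* is a positive number depending only on the graph and on the protocol parameters $\alpha,\rho$. The notation $a\lesssim b$ means $a\le Cb$ for a constant $C$.

### A. Networks and graphs

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with $n\ge2$ nodes, and $\mathcal E$ contains both orientations of every edge. Node $i$ has neighbor set $\mathcal N_i$ and degree $\eta_i\geq1$. For $x\in\mathbb R^n$ and $z\in\mathbb R^{\mathcal E}$, put

$$(Ax)_{ij}=x_i,\qquad (Pz)_{ij}=z_{ji},\qquad M=\tfrac12(I+P),\qquad N=\tfrac12(I-P).$$

Then $M$ and $N$ are complementary orthogonal projections, $(A^\top z)_i=\sum_{j\in\mathcal N_i}z_{ij}$, and $\mathbf 1^\top A^\top z=\mathbf 1^\top Mz$. Connectedness is used through two facts.

- **(G1)** $\max_i x_i-\min_i x_i\lesssim\|NAx\|$. To see this, sum $(NAx)_{ij}=(x_i-x_j)/2$ along a path.
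- **(G2)** If $\mathbf 1^\top t=0$, then $t=A^\top v$ for some $v$ with $Mv=0$ and $\|v\|\lesssim\|t\|$. To build $v$, fix a path from each node $i$ to node $1$. On every edge $(p,q)$ of that path, add $t_i$ to $v_{pq}$ and subtract it from $v_{qp}$.

### B. Rate of convergence

**Definition 1:** *A nonnegative sequence $e(k)$ converges R-linearly to $[0,\varepsilon]$ if $e(k)\le\varepsilon+B\mu^k$ for all $k$, for some $B\ge0$ and $\mu\in(0,1)$.*

If $\varepsilon>0$, such a sequence stays in $[0,2\varepsilon]$ after finitely many steps.

## III. PROBLEM STATEMENT

Agent $i$ observes a scalar $u_i(k)$ and holds an estimate $x_i(k)$. The following assumption of [1] is in force throughout.

**Assumption 1:** *$\|u(k+1)-u(k)\|_\infty\le\sigma$ for all $k$.*

The target is $\xi=\operatorname{obj}(u)$ with $\operatorname{obj}\in\{\operatorname{avg},\max,\operatorname{med}\}$, and the tracking error is $e(k)=\|x(k)-\xi(k)\mathbf 1\|$. In all three cases $\xi(k)$ moves by at most $\sigma$ per step.

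For even $n$, the median in [1] is the midpoint of the two middle entries. Call the median *unique* if $n$ is odd or these entries coincide. Then more than half of the entries are $\le\xi$, and more than half are $\ge\xi$. The median is assumed unique except in Remark 1 and Proposition 2 i).

**Definition 2:** *Let $g(u)=\min\{|u_i-\xi|:u_i\ne\xi\}$, with $\min\emptyset=\infty$. The margin of $u$ is*

$$\delta(u)=\begin{cases}\infty&\text{for the average,}\\ g(u)&\text{for the maximum,}\\ \min\{1,g(u)\}&\text{for the median.}\end{cases}$$

The margin is always positive, also in the presence of ties.

### A. Optimization problem description

Agent $i$ has the convex cost $\phi(x_i-u_i)$, as in the explicit updates of [1]:

| objective | $\phi(t)$ | $\partial\phi(t)$ for $t\neq0$ in the domain | $\partial\phi(0)$ |
|---|---|---|---|
| avg | $t^2/2$ | $\{t\}$ | $\{0\}$ |
| max | $t^2/2$ for $t\ge0$, else $+\infty$ | $\{t\}$ | $(-\infty,0]$ |
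| med | $\lvert t\rvert$ | $\{\operatorname{sign}t\}$ | $[-1,1]$ |

Write $\mathcal I_i=\partial\phi(\xi-u_i)$, a nonempty closed interval. The next statement says that $\xi$ minimizes the total cost.

**Proposition 1:** *There is $s^\circ\in\prod_i\mathcal I_i$ with $\mathbf 1^\top s^\circ=0$.*

*Proof:* For the average, take $s_i^\circ=\xi-u_i$. For the maximum, do the same except at one maximizer, which takes minus the sum of the other values. For the median, the untied agents contribute $\pm1$ each. Their sum is at most the number of tied agents in absolute value, so the tied agents can cancel it. ∎

## IV. ADMM PROTOCOLS FOR DYNAMIC CONSENSUS

Given $\alpha\in(0,1)$, $\rho>0$ and any $z(0)$, the protocol of [1] is, for $k\ge1$,

$$\begin{aligned}x_i(k)&=\operatorname*{argmin}_{t}\Big\{\phi(t-u_i(k))+\frac{\rho\eta_i}{2}t^2-t\sum_{j\in\mathcal N_i}z_{ij}(k-1)\Big\},\\ z_{ij}(k)&=(1-\alpha)z_{ij}(k-1)+\alpha\big(2\rho x_j(k)-z_{ji}(k-1)\big).\end{aligned}\tag{1}$$

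Denote one step from the state $z$ with input $u$ by $x=\mathsf F_u(z)$ and $z^+=\mathsf T_u(z)$. Put $w=z-\rho Ax$ and $s=A^\top w$. The two lines of (1) become

$$s_i\in\partial\phi(x_i-u_i),\qquad z^+=z-2\alpha r,\quad\text{where } r=Mw+\rho NAx.\tag{2}$$

Let $d_u(z)$ be the distance from $z$ to the closed set

$$\mathcal Z(u)=\Big\{w^*+\rho\xi\mathbf 1:\ Mw^*=0,\ A^\top w^*\in\textstyle\prod_i\mathcal I_i\Big\},\tag{3}$$

which is nonempty by Proposition 1 and (G2).

**Lemma 1 (Distance):** *For all $w\in\mathbb R^{\mathcal E}$ and $x\in\mathbb R^n$, with $s=A^\top w$,*

$$d_u(w+\rho Ax)\lesssim\|Mw\|+\|x-\xi\mathbf 1\|+\sum_i\operatorname{dist}(s_i,\mathcal I_i).\tag{4}$$

*Proof:* Let $p_i$ be the point of $\mathcal I_i$ nearest to $s_i$, and let $h=\|Mw\|+\|s-p\|_1$. Since $\mathbf 1^\top s=\mathbf 1^\top Mw$, we have $|\mathbf 1^\top p|\lesssim h$.

If $\mathbf 1^\top p>0$, lower the entries with $p_i>s_i^\circ$ toward $s_i^\circ$ until the sum vanishes. If $\mathbf 1^\top p<0$, act symmetrically. This gives $s^*\in\prod_i\mathcal I_i$ with zero sum and $\|s^*-p\|_1=|\mathbf 1^\top p|$.

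The vector $s^*-A^\top Nw=s^*-s+A^\top Mw$ has zero sum and norm $\lesssim h$. Write it as $A^\top v$ using (G2). Then $Nw+v+\rho\xi\mathbf 1$ lies in $\mathcal Z(u)$, and it differs from $w+\rho Ax$ by $v-Mw-\rho A(x-\xi\mathbf 1)$. ∎

**Lemma 2 (One step):** *There is a constant $c<1$ such that, for all $u$, all $z$ and all $0<\delta\le\delta(u)$,*

$$\rho\|\mathsf F_u(z)-\xi\mathbf 1\|\le d_u(z),\tag{5}$$

$$d_u(\mathsf T_u(z))\le d_u(z)-c\min\{d_u(z),\delta\}.\tag{6}$$

*Proof:* Let $z^*=w^*+\rho\xi\mathbf 1$ be the point of $\mathcal Z(u)$ nearest to $z$, and put $d=\|z-z^*\|$ and $s^*=A^\top w^*$. Since $\partial\phi$ is nondecreasing,

$$q_i:=(s_i-s_i^*)(x_i-\xi)\ge0.$$

Let $Q=\sum_iq_i$. The lemma rests on two claims:

$$\text{a)}\quad\|z^+-z^*\|^2=d^2-4\alpha(1-\alpha)\|r\|^2-4\alpha\rho Q;\tag{7}$$

$$\text{b)}\quad d\lesssim\|r\|+Q/\delta,\qquad\text{where } Q/\infty=0.\tag{8}$$

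By b), either $\|r\|\gtrsim d$ or $Q\gtrsim\delta d$. Hence a) gives, for a small constant $c$,

$$\|z^+-z^*\|^2\le d^2-2cd\min\{d,\delta\}\le\big(d-c\min\{d,\delta\}\big)^2,$$

which proves (6).

*Proof of claim a) and of (5):* Put $a=w-w^*$ and $b=\rho A(x-\xi\mathbf 1)$. Then

$$z-z^*=a+b,\qquad r=Ma+Nb,\qquad\langle a,b\rangle=\rho Q.$$

Thus $\langle z-z^*,r\rangle=\|r\|^2+\rho Q$, and expanding $\|z-z^*-2\alpha r\|^2$ gives (7). Moreover, $\langle a,b\rangle\ge0$ gives $d\ge\|b\|\ge\rho\|x-\xi\mathbf 1\|$, which is (5).

*Proof of claim b):* We bound the three terms in (4).

*First term.* The two summands of $r$ are orthogonal. With (G1), this yields

$$\|Mw\|+|\mathbf 1^\top s|+\big(\max_ix_i-\min_ix_i\big)\lesssim\|r\|.\tag{9}$$

*Second term.* By (9), it suffices to bound the distance $\theta$ from $\xi$ to $[\min_ix_i,\max_ix_i]$. Suppose $\theta>0$, so that all $x_i-\xi$ have the same sign and absolute value at least $\theta$.

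- For the average, $\mathbf 1^\top s=\sum_i(x_i-\xi)$, so $\theta\le|\mathbf 1^\top s|$.
- For the maximum, the sign is positive because $x_i\ge u_i$ for all $i$. So $s_i=x_i-u_i\ge\theta$ for all $i$, and again $\theta\le|\mathbf 1^\top s|$.
- For the median, more than half of the $s_i\in[-1,1]$ equal the common sign, so $|\mathbf 1^\top(s-s^*)|=|\mathbf 1^\top s|\ge1$. Hence $Q\ge\theta\|s-s^*\|_1\ge\theta$, and $\theta\le Q/\delta$ because $\delta\le1$.

In every case $\|x-\xi\mathbf 1\|\lesssim\|r\|+Q/\delta$.

*Third term.* It now suffices to show that

$$\operatorname{dist}(s_i,\mathcal I_i)\le|x_i-\xi|+q_i/\delta.$$

If $x_i=\xi$, then $s_i\in\mathcal I_i$. If $|x_i-\xi|\ge\delta$, then $|s_i-s_i^*|\le q_i/\delta$. Otherwise, by the definition of the margin, $\phi(\cdot-u_i)$ has no kink or domain endpoint on the segment from $\xi$ to $x_i$, except possibly at $\xi$. Its derivative at $x_i$ is then $s_i$, its one-sided derivative at $\xi$ lies in $\mathcal I_i$, and its second derivative in between is $0$ or $1$. So $\operatorname{dist}(s_i,\mathcal I_i)\le|x_i-\xi|$. ∎

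**Theorem 1:** *There are constants $\kappa$ and $C$ with the following property. Run (1) on a connected graph under Assumption 1, for the average, the maximum, or a unique median. Suppose that*

$$\delta:=\inf_k\delta(u(k))\ge\kappa\sigma,\tag{10}$$

*which is no restriction for the average. Then $e(k)$ converges R-linearly to $[0,\varepsilon]$ with $\varepsilon=C\sigma\sqrt{|\mathcal E|}$. More precisely, with $d_1=d_{u(1)}(z(0))$,*

$$e(k)\le\varepsilon+\mu^{k-1}\frac{d_1}{\rho},\qquad\mu=1-c\min\Big\{1,\frac{\delta}{2d_1}\Big\}\in(0,1),$$

*where the minimum is $1$ if $d_1=0$.*

**Corollary 1:** *For constant signals and any initial state, $e(k)$ converges R-linearly to zero for the average, the maximum, and a unique median.*

*Proof of Theorem 1:* Note that $\delta>0$, also when $\sigma=0$. Take $\kappa\ge3$. Each $\xi(k)-u_i(k)$ changes by at most $2\sigma<\delta$ per step. For the maximum and the median it therefore stays positive, stays zero, or stays negative. So for all three objectives, $\mathcal I_i(k+1)$ is a translate of $\mathcal I_i(k)$ by at most $2\sigma$. By Lemma 1, every point of $\mathcal Z(u(k))$ then lies within $C_1\sigma$ of $\mathcal Z(u(k+1))$, for a constant $C_1$.

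Let $d_k=d_{u(k)}(z(k-1))$. Lemma 2 gives $e(k)\le d_k/\rho$ and

$$d_{k+1}\le d_k-c\min\{d_k,\delta\}+C_1\sigma.$$

Take also $\kappa\ge2C_1/c$, and put $y_k=d_k-C_1\sigma/c$. Then

$$y_{k+1}\le y_k-c\min\{y_k,\delta/2\}.$$

The right side is at most $0$ if $y_k\le0$, and at most $\mu y_k$ if $0<y_k\le d_1$. By induction $y_k\le\mu^{k-1}d_1$, which proves the theorem with $\varepsilon=C_1\sigma/(c\rho)$. The corollary is the case $\sigma=0$. ∎

As in [1], the factor multiplying $\sigma\sqrt{|\mathcal E|}$ depends on the graph. Remark 3 shows that this is unavoidable.

**Remark 1 (Non-unique median):** Suppose $n$ is even and, at all times, the two middle entries bound an interval $\mathcal J=[\xi^-,\xi^+]$ of positive length. Theorem 1 and Corollary 1 then hold with margin $\min\{1,\xi^+-\xi^-\}$ and with $e(k)$ replaced by $\min_{t\in\mathcal J(k)}\|x(k)-t\mathbf 1\|$.

To see this, take $\mathcal I_i=\{1\}$ on the lower half of the agents and $\mathcal I_i=\{-1\}$ on the upper half, and let $\xi$ range over $\mathcal J$ in (3). Lemma 1 holds for every $\xi\in\mathcal J$, and claim a) is unchanged. For the second term in claim b), let $\theta$ be the distance from $\mathcal J$ to $[\min_ix_i,\max_ix_i]$ and argue as before.

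For the third term, assume by symmetry that $z^*$ has $\xi\ge(\xi^-+\xi^+)/2$. A lower agent with $s_i\ne1$ has $x_i\le\xi^-$, so $|s_i-s_i^*|\le2q_i/\delta$. The deviations $s_i-s_i^*$ of the upper agents are nonnegative, and all deviations sum to $\mathbf 1^\top s$. Hence $\|s-s^*\|_1\le4Q/\delta+|\mathbf 1^\top s|$. Finally, under (10) the two halves never change, and $\xi^\pm$ move by at most $\sigma$ per step.

## V. SIGNALS WITHOUT SEPARATION

In this section $\Delta$ denotes a bound on the spread $\max_iu_i(k)-\min_iu_i(k)$ in the case of the maximum. For the median, $\Delta=1$ whatever the spread.

### A. Counterexamples

**Proposition 2:** *Fix any $\alpha\in(0,1)$ and $\rho>0$. Items ii)–iv) hold for every initial state.*

i) *For the median with $n=2$, there are constant signals and an initial state for which $e(k)$ is constant and positive.*

ii) *For the median on any connected graph, if $u_i(k)=\sigma k$ for all $i$ and $\sigma>2\alpha n/(\rho|\mathcal E|)$, then $e(k)\to\infty$.*

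iii) *For the maximum with $n=3$ and any $\sigma>0$, there are signals with margin at least $\sigma$ for which $e(k)$ is unbounded.*

iv) *For the maximum and the median with $n=3$ and $0<\sigma\le\Delta$, there are bounded signals for which $\limsup_ke(k)\gtrsim\sqrt{\sigma\Delta}$.*

In particular, (10) cannot be dropped, and $\kappa$ cannot be taken arbitrarily small.

*Proof:* i) Take $u=(-1,1)$, $z_{12}=\rho/2+1$ and $z_{21}=\rho/2-1$. Then (2) holds with $x=\frac12\mathbf 1$, $s=(1,-1)$ and $r=0$. The state never moves, although the median is $0$.

ii) By (2), $\mathbf 1^\top z$ changes by $-2\alpha\mathbf 1^\top s$ per step, and $|\mathbf 1^\top s|\le n$. Therefore

$$\rho|\mathcal E|\min_ix_i(k)\le\rho\mathbf 1^\top Ax(k)=\mathbf 1^\top z(k-1)-\mathbf 1^\top s(k)\le2\alpha nk+O(1),$$

whereas $\xi(k)=\sigma k$.

iii), iv) Let $v(k)\in\sigma\mathbb Z$ zigzag with steps $\pm\sigma$ between alternately positive and negative peaks, and write $v_\pm=\max\{\pm v,0\}$. Take

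$$u=(-v_+,-v_-,-R)\ \text{ for the maximum},\qquad u=(v_+,v_-,-R)\ \text{ for the median},$$

so that $\xi\equiv0$. For iii), let the peak heights tend to $H=\infty$ and put $R(k)=\sigma k$. For iv), let the peak heights be $H=\sigma\lfloor\Delta/\sigma\rfloor\ge\Delta/2$ and put $R=\Delta$.

Suppose $e(k)\le\varepsilon$ for all large $k$, with $0<\varepsilon<H$. From (2),

$$Mz^+=(1-2\alpha)Mz+2\alpha\rho MAx,\qquad r=Mz-\rho PAx.\tag{11}$$

Since $|1-2\alpha|<1$, eventually $\|Mz\|\lesssim\varepsilon$, and so $\|r\|\lesssim\varepsilon$. As $s=A^\top(z-\rho Ax)$, it follows that eventually

$$|\mathbf 1^\top s(k)|\lesssim\varepsilon,\qquad\|s(k+1)-s(k)\|\lesssim\varepsilon.\tag{12}$$

There are arbitrarily large times $k_1<k_2\le k_1+2\varepsilon/\sigma+2$ with $v(k_1)>\varepsilon$ and $v(k_2)<-\varepsilon$. Use $|x_i|\le\varepsilon$ and the inclusion in (2) at these times.

- For the maximum, $s_1(k_1)>0$, while $s_2(k_2)>0$ and $s_3(k_2)\ge R(k_2)-\varepsilon$. So $s_1(k_2)\le\mathbf 1^\top s(k_2)-R(k_2)+\varepsilon$.
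- For the median, $s_1(k_1)=-1$, while $s_2(k_2)=-1$ and $s_3(k_2)=1$. So $s_1(k_2)=\mathbf 1^\top s(k_2)$.

Comparing this change of $s_1$ with (12) gives, in both cases,

$$R(k_2)\lesssim\varepsilon+\varepsilon^2/\sigma.$$

In iii) this is impossible, since $R(k_2)\to\infty$. In iv) it gives $\varepsilon\gtrsim\sqrt{\sigma\Delta}$, a bound that also holds when $\varepsilon\ge H$. ∎

**Remark 2:** Two steps of the proof in [1] fail.

First, its formula for the fixed points omits the condition $A^\top w^*\in\prod_i\mathcal I_i$. By (6) and (7), the fixed points are exactly $\mathcal Z(u)$, and this set can jump when two signals cross.

Second, the bound $d_u(z)\le\gamma\|z-\mathsf T_u(z)\|$ in [1, eq. (13)] need not hold for all $z$. For the median and $z=t\mathbf 1$ with $t$ large, one finds $w_{ij}=1/\eta_i$. So $r$ does not depend on $t$, while $d_u(z)\to\infty$. The term $Q/\delta$ in (8) repairs this.

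**Remark 3:** The constant $C$ in Theorem 1 must depend on the graph, even for the average. Take a path with $n$ even, with $u_i=-\sigma k$ on the left half and $u_i=\sigma k$ on the right half. Suppose $e(k)\le\varepsilon$ eventually, so that $Mz$ is bounded by (11).

The sum of the $s_i=x_i-u_i$ over the left half is $n\sigma k/2+O(1)$. It also equals $(Nz)_{ab}+O(1)$, where $(a,b)$ is the middle edge, oriented to the right. By (2), this entry eventually changes by $\alpha\rho|x_a-x_b|\le2\alpha\rho\varepsilon$ per step. Thus $\varepsilon\ge n\sigma/(4\alpha\rho)$, although $|\mathcal E|<2n$.

### B. A matching upper bound

**Theorem 2:** *Run (1) on a connected graph under Assumption 1 with $\sigma>0$. Consider either the maximum of signals with spread at most $\Delta$, or a unique median with $\sigma\le\sigma_0$, for a suitable constant $\sigma_0$. Then, for every initial state and all sufficiently large $k$,*

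$$e(k)\lesssim\sqrt{\sigma(\sigma+\Delta)}.$$

*Proof:* The idea is to freeze the signals over a time window, turn near-ties into ties, and apply Lemma 2. Two comparisons between inputs $u$ and $u'$ are needed.

First, from the same state $z$ we have $s_i-s_i'=-\rho\eta_i(x_i-x_i')$. Monotonicity of $\partial\phi$ then gives $(x_i-x_i')^2\le(x_i-x_i')(u_i-u_i')$. Hence, for a constant $C_2$,

$$\|\mathsf F_u(z)-\mathsf F_{u'}(z)\|_\infty\le\|u-u'\|_\infty,\qquad\|\mathsf T_u(z)-\mathsf T_{u'}(z)\|\le C_2\|u-u'\|_\infty.\tag{13}$$

Second, in the case of the maximum let both inputs have spread at most $\Delta$. For either objective, a zero-sum vector in $\prod_i\mathcal I_i$ has entries at most $\Delta$, hence at most $n\Delta$ in absolute value. Each $\mathcal I_i'$ meets $[-\Delta,\Delta]$. Lemma 1 therefore gives, for a constant $C_3$,

$$d_{u'}(z)\le d_u(z)+C_3\big(\Delta+|\xi-\xi'|\big).\tag{14}$$

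Now set

$$L=\big\lceil\sqrt{1+\Delta/\sigma}\,\big\rceil,\qquad\beta=L\sigma,\qquad K=\max\{2,\ 4C_2/c,\ 8C_3/c\}.$$

Then $\beta\le2\sqrt{\sigma(\sigma+\Delta)}$ and $\Delta+\beta\le2L\beta$. For the median, choose $\sigma_0$ so small that $K^n\beta\le1$.

Fix a time $\ell\geq 1$. At most $n-1$ of the numbers $|u_i(\ell)-\xi(\ell)|$ are nonzero. So for some $\tau\in\{\beta,K\beta,\dots,K^{n-1}\beta\}$, none of them lies in $(\tau,K\tau]$. Obtain $\bar u^\ell$ from $u(\ell)$ by replacing every entry within $\tau$ of $\xi(\ell)$ by $\xi(\ell)$. This preserves the target, the spread bound and uniqueness of the median, and the new margin is at least $K\tau$.

For $\ell\le k\le\ell+L$ we have $\|u(k)-\bar u^\ell\|_\infty\le2\tau$. By (6) and (13), the distance $h_k=d_{\bar u^\ell}(z(k-1))$ satisfies

$$h_{k+1}\le h_k-c\min\{h_k,K\tau\}+\tfrac12cK\tau\le\max\big\{K\tau,\ h_k-\tfrac12cK\tau\big\}.$$

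Its value $D_\ell:=h_{\ell+L}$ at the end of the window is thus at most $\max\{K^n\beta,\ h_\ell-4C_3L\beta\}$. For $\ell>L$, (14) gives $h_\ell\le D_{\ell-L}+2C_3L\beta$. Therefore

$$D_\ell\le\max\{K^n\beta,\ D_{\ell-L}-2C_3L\beta\},$$

and so $D_\ell\le K^n\beta$ for all large $\ell$. For these $\ell$, (5), (13) and $|\xi(\ell+L)-\xi(\ell)|\le\tau$ give

$$e(\ell+L)\le D_\ell/\rho+3\sqrt n\,\tau\lesssim\beta.\qquad∎$$

## VI. CONCLUSIONS

One identity and one elementary error bound give the tracking estimate of [1] for the average, and for the maximum and a unique median under the margin condition (10). Without a restriction of this kind the estimate is false: the median protocol has a top speed, and both nonsmooth protocols need time to transfer a multiplier between agents when signals cross. No attempt was made to optimize the constants. In particular, the proof of Theorem 2 loses a factor $K^n$, and whether a polynomial in $n$ would suffice is left open.

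## REFERENCES

[1] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "A unified approach to solve the dynamic consensus on the average, maximum, and median values with linear convergence," in *Proc. IEEE Conference on Decision and Control*, 2023.

[2] N. Bastianello, D. Deplano, M. Franceschelli, and K. H. Johansson, "Robust online learning over networks," arXiv:2309.00520.

[3] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847.

[4] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Trans. Automatic Control*, vol. 66, no. 6, pp. 2620–2635, 2021.

[5] A. Themelis and P. Patrinos, "SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators," *IEEE Trans. Automatic Control*, vol. 64, no. 12, pp. 4875–4890, 2019.

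[6] Q. Ling and A. Ribeiro, "Decentralized dynamic optimization through the alternating direction method of multipliers," *IEEE Trans. Signal Processing*, vol. 62, no. 5, pp. 1185–1197, 2014.

[7] A. Simonetto, "Time-varying convex optimization via time-varying averaged operators," arXiv:1704.07338.

[8] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[9] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, pp. 206–214, 1981.

[10] W. H. Yang and D. Han, "Linear convergence of the alternating direction method of multipliers for a class of convex optimization problems," *SIAM J. Numerical Analysis*, vol. 54, no. 2, pp. 625–640, 2016.

[11] J. Peña, J. C. Vera, and L. F. Zuluaga, "Linear convergence of the Douglas-Rachford algorithm via a generic error bound condition," arXiv:2111.06071.

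[12] K. van Treek, J. F. Peña, J. C. Vera, and L. F. Zuluaga, "Linear convergence and error bounds for optimization without strong convexity," arXiv:2510.27540.

[13] T. Yuan and X. Xiao, "Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization," arXiv:2609.27400.

[14] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numerical Analysis*, vol. 16, no. 6, pp. 964–979, 1979.

[15] O. Fercoq, "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient," arXiv:2206.03041.

[16] H. Lu and J. Yang, "On the geometry and refined rate of primal-dual hybrid gradient for linear programming," arXiv:2307.03664.
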